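\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{\LARGE\bf Load Curtailment with Admissible Incentives:\\ A Cube-Root Law for the Number of Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bi-ZOL algorithm learns curtailment incentives for $N$ nodes by broadcasting prices within distance $\delta$ of a convex admissible set. We ask how far any method with this restriction can improve on it. We assume exact nodal responses, prices and response slopes in $[0,1]$, and a marginal mismatch penalty in $[1,3]$, which makes the problem convex. In the worst case over admissible sets, the number of broadcasts needed for additive cost error $\epsilon$ is of order $1+(N/\max\{1,\epsilon,\delta^2\})^{1/3}$, up to logarithmic factors. The lower bound holds for randomized algorithms and also for Frank--Wolfe stationarity. It uses one device per node, in a population that a single unrestricted broadcast would identify. The upper bound allows any number of devices. It concerns the cost error and places no limit on computation.
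\end{abstract}

\section{Introduction}

A System Operator (SO) facing a shortage of supply can pay end-users to consume less. Their discomfort and device limits are private, so the SO has to find good incentives by announcing prices and observing the reactions. Each announcement costs a round of communication with the whole population. It therefore matters how the number of rounds grows with the network.

Feedback methods for this task were studied in \cite{LCB}. Jiang, D\"orfler and Bolognani \cite{JDB} modeled the users as collections of saturating devices and introduced Bilevel Zeroth-Order Learning (Bi-ZOL). It keeps its iterates in a convex admissible set $\Lambda$ by Frank--Wolfe (FW) steps and probes at distance $\delta$ from them. They bound its average FW gap by an expression that includes nonvanishing bias and noise terms. Other recent work treats general Lipschitz responses \cite{JB,FP} and direct search over polytopes \cite{PRSV}. These are guarantees for particular algorithms, and they leave open how many broadcasts are necessary.

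One might expect the number of nodes to be almost irrelevant. Each response depends on one price, and every broadcast measures all $N$ responses. However, $\Lambda$ can prevent the SO from testing many nodes at informative prices at once.

General oracle bounds do not quantify this effect. Separable convex minimization is classical \cite{HS}. Dong et al.\ \cite{Dong} give nearly matching bounds that are nearly linear in $N$, but they count evaluations of single components. Nemirovski's parallel lower bound \cite{Nem} uses a nonseparable function. The closest rate is that of Carmon et al.\ \cite{Ball}: about $(D/\delta)^{2/3}$ calls to a ball optimization oracle are necessary and sufficient on a domain of size $D$. For $D=\sqrt N$ this has the form of our bound when $\delta^2\ge\max\{1,\epsilon\}$. Their oracle, however, minimizes over a whole ball, their hard function is again nonseparable, and their rate grows polynomially as $\delta\to0$.

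We determine the broadcast complexity of the model of \cite{JDB}, up to logarithms, in a scarcity regime where its cost is convex. For $\delta\le1$ and $T^3\log(2T)\le cN$, we construct an admissible polytope on which $T$ broadcasts leave both a cost error and an FW gap of order at least $N/T^3$. Conversely, on every convex admissible set, about $N^{1/3}$ broadcasts suffice to minimize the cost, with only polylogarithmic dependence on $1/\epsilon$ and $1/\delta$. To our knowledge, neither bound was known. The lower bound builds on pointer chasing, a standard source of round lower bounds \cite{NW}. The upper bound passes through a Bayesian problem by the minimax theorem, an idea we take from bandit convex optimization \cite{BDKP}.

Section~\ref{sec:problem} states the model. Section~\ref{sec:lower} constructs the hard population, and Section~\ref{sec:upper} gives the matching algorithm. The Conclusion lists open questions, and the Appendix proves the two theorems.

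\section{Problem: Curtailment with Admissible Broadcasts}
\label{sec:problem}

We recall the bilevel model of \cite{JDB} and then specify what an algorithm may do. We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$.

\subsection{The operator's problem (leader)}

The SO chooses nodal incentives $\lambda\in\Lambda$, and node $i$ curtails $R_i(\lambda_i)$. Given a required curtailment $c_0$ and a penalty $\rho>0$, the SO minimizes
\begin{align*}
\varphi(\lambda)&=\sum_{i=1}^N\lambda_iR_i(\lambda_i)+\rho E(\lambda)^2,\\
E(\lambda)&=c_0-\sum_{i=1}^NR_i(\lambda_i).
\end{align*}
Let $\varphi^\star=\min_\Lambda\varphi$, and let $\mu(\lambda)=2\rho E(\lambda)$ be the marginal mismatch penalty. The triple $(\Lambda,\rho,c_0)$ is the \emph{public data}.

\subsection{The users' responses (followers)}

A device with sensitivity $\alpha>0$ and capacity $C>0$, offered the price $t$, minimizes $r^2/(2\alpha)-tr$ over $r\in[0,C]$. Summing over the finitely many devices $\kappa$ at node $i$ gives
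\[
R_i(t)=\sum_\kappa\min\{C_\kappa,\alpha_\kappa t_+\}.
\]
The devices form the private \emph{population}. We fix units as follows.

\begin{assumption}\label{a:norm}
The set $\Lambda\subseteq[0,1]^N$ is nonempty, compact and convex. At every node, $\sum_\kappa\alpha_\kappa\le1$.
\end{assumption}

Thus $R_i$ maps $[0,1]$ to $[0,1]$, and it is concave, nondecreasing and $1$-Lipschitz there.

\begin{assumption}[Scarcity]\label{a:scarce}
For every $\lambda\in\Lambda$, we have $1\le\mu(\lambda)\le3$.
\end{assumption}

In words, a further unit of curtailment is worth at least the price cap and at most three times that cap. This assumption is not made in \cite{JDB}. The upper bound needs it, and the lower bound holds even with it.

\begin{proposition}\label{p:convex}
Let $f_{i,\mu}(t)=(t-\mu)R_i(t)$ and
\[
\mathcal L(\lambda,\mu)=\sum_if_{i,\mu}(\lambda_i)+\mu c_0-\frac{\mu^2}{4\rho}.
\]
Under Assumptions~\ref{a:norm} and~\ref{a:scarce}, each $f_{i,\mu}$ with $\mu\in[1,3]$ is convex on $[0,1]$, with values in $[-3,0]$. On $\Lambda$,
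\begin{equation}\label{e:max}
\varphi(\lambda)=\max_{\mu\in[1,3]}\mathcal L(\lambda,\mu).
\end{equation}
In particular, $\varphi$ is convex and $\varphi-\varphi^\star\le3N$ on $\Lambda$.
\end{proposition}

\begin{proof}
The functions $\mu-t$ and $R_i(t)$ are nonnegative and concave, and they are monotone in opposite directions. Their product is therefore concave, and it lies in $[0,3]$. Next, $\rho E^2=\max_\mu\{\mu E-\mu^2/(4\rho)\}$, with maximizer $2\rho E$. This gives \eqref{e:max}, and the last two claims follow from it.
\end{proof}

\subsection{Admissible Algorithms}

\begin{definition}
An algorithm is \emph{$\delta$-admissible} if each vector that it broadcasts lies within Euclidean distance $\delta$ of $\Lambda$, and its output lies in $\Lambda$. It knows the public data and observes all $N$ responses exactly after each broadcast. It may be adaptive and randomized, and its computation is unrestricted.
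\end{definition}

Bi-ZOL is $\delta$-admissible and uses three broadcasts per iteration. Its performance measure is the FW gap
\[
\mathcal G_\delta(\lambda)=\max_{z\in\Lambda}\langle\lambda-z,g(\lambda)\rangle,
\]
where, for $u$ uniform in the unit ball of $\mathbb R^N$,
\begin{align*}
g_i(\lambda)&=R_i(\lambda_i)+R'_{i,\delta}(\lambda_i)\,(\lambda_i-\mu(\lambda)),\\
R'_{i,\delta}(t)&=\EE\,R_i'(t+\delta u_i).
\end{align*}
A point with $\mathcal G_\delta\le\epsilon$ is a $(\delta,\epsilon)$-FW stationary point in the sense of \cite{JDB}.

\section{Lower Bound: A Hidden Route of Saturated Devices}
\label{sec:lower}

In the hard instance, the SO must lower the incentives along a route through a layered graph. Only one route consists entirely of devices that stay saturated at the lower price. The SO can spread the discount over many routes, but small discounts reveal nothing.

\subsection{The Admissible Set and the Population}

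Fix an integer $T\ge1$ and put
\begin{gather*}
k=32T,\qquad \tau=\frac1{16k},\qquad w=2^{17}k^2,\\
m=\lceil8\ln w\rceil,\qquad n=\Big\lfloor\frac N{2kwm}\Big\rfloor.
\end{gather*}
Suppose that $n\ge\max\{1,\delta^2\}$. Choose words $\chi(1),\dots,\chi(w)\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. A greedy choice succeeds, since by Hoeffding's inequality a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}\le1/w$ of all words.

The network has $n$ \emph{copies} of the following structure. There are $k$ layers, each with $w$ \emph{cells} $(j,s)$, where $j\in[k]$ and $s\in[w]$. Cell $(j,s)$ contains the $2m$ nodes $(j,s,a,b)$ with $a\in[m]$ and $b\in\{0,1\}$. Any of the $N$ nodes left over are \emph{spare}.

A \emph{route} is a sequence $s_1,\dots,s_{k+1}\in[w]$ with $s_1=1$. It \emph{marks} the $km$ nodes
\[
(j,s_j,a,\chi_a(s_{j+1})),\qquad j\in[k],\ a\in[m].
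\]
A choice of one route in each copy defines a price vector, equal to $3/4$ at marked nodes and $1$ elsewhere. Let $\Lambda$ be the convex hull of these vectors. Linear optimization over $\Lambda$ is a shortest path problem, and $\sum_i\lambda_i$ is constant on $\Lambda$.

Every $\lambda\in\Lambda$ is the mean price vector of a random choice of routes. The number $v_i=4(1-\lambda_i)$ is the probability that node $i$ is marked. The \emph{flow} through cell $(j,s)$ is
\[
\PP(s_j=s)=v_{(j,s,a,0)}+v_{(j,s,a,1)},
\]
for any $a$. Flows depend only on $\lambda$ and sum to one in each layer.

To draw the population, choose an independent uniform permutation $\pi_j$ of $[w]$ for every layer of every copy. Each node has one device, of capacity $C=1/2-\tau/8$. Node $(j,s,a,b)$ is \emph{firm}, with $\alpha=1$, if $b=\chi_a(\pi_j(s))$. Otherwise it is \emph{fragile}, with $\alpha=1/2$. Spare nodes are firm. On $\Lambda$,
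\begin{equation}\label{e:resp}
C-R_i(\lambda_i)=
\begin{cases}
0,&i\text{ firm},\\
(v_i-\tau)_+/8,&i\text{ fragile}.
\end{cases}
\end{equation}
Set $\rho=1/(2N)$ and $c_0=3N$. Then $\mu(\lambda)\in[5/2,3]$, so both assumptions hold.

\subsection{The Cost of Leaving the Route}

The \emph{true route} of a copy is given by $\sigma_1=1$ and $\sigma_{j+1}=\pi_j(\sigma_j)$. Its \emph{true cells} are $(j,\sigma_j)$ for $j\in[k]$. It marks only firm nodes. Let $\lambda^\circ$ be the price vector of the true routes.

\begin{lemma}\label{l:leak}
Let $\lambda\in\Lambda$. Suppose that at least $n/2$ copies have a true cell with flow at most $1/2$. Then
\[
\min\{\varphi(\lambda)-\varphi^\star,\ \mathcal G_\delta(\lambda)\}\ge nm/2048.
\]
\end{lemma}

\begin{proof}
Put $V=\sum_{i\text{ fragile}}(v_i-\tau)_+$. In one of the stated copies, let
\[
e_j=\PP(s_j=\sigma_j,\ s_{j+1}\ne\sigma_{j+1}).
\]
Since $s_1=\sigma_1$, we have $\sum_je_j\ge1/2$. A route counted by $e_j$ marks at least $m/4$ of the $m$ fragile nodes in cell $(j,\sigma_j)$. The copy therefore contributes at least $\sum_jm(e_j/4-\tau)\ge m/16$ to $V$. Hence $V\ge nm/32$.

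\emph{Cost.} By \eqref{e:resp}, $E(\lambda)=E(\lambda^\circ)+V/8$. Since the sum of prices is constant,
\begin{align*}
\varphi(\lambda)-\varphi(\lambda^\circ)
&\ge-\sum_i\lambda_i(C-R_i(\lambda_i))+\mu(\lambda^\circ)\frac V8\\
&\ge V/8\ge nm/256.
\end{align*}

\emph{FW gap.} Taking $z=\lambda^\circ$ and using the constant sum again,
\begin{align*}
\mathcal G_\delta(\lambda)\ge{}&\sum_i(C-R_i(\lambda_i))(\lambda_i^\circ-\lambda_i)\\
&+\sum_iR'_{i,\delta}(\lambda_i)(\mu(\lambda)-\lambda_i)(\lambda_i^\circ-\lambda_i).
\end{align*}
At fragile nodes $\lambda_i^\circ=1$. So the first sum is nonnegative, as are the fragile terms of the second. Chebyshev's inequality gives
\[
\theta:=\PP(\delta|u_i|\ge1/4)\le\frac{16\delta^2}N\le\frac8{kwm}\le\frac14.
\]
A fragile node with $v_i>\tau$ has $3/4\le\lambda_i<2C$. By the symmetry of $u_i$, it has $R'_{i,\delta}\ge\frac12(\frac12-\theta)\ge\frac18$, so its term is at least $v_i/32$.

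A firm node has $R'_{i,\delta}\le\theta$, so its term is at least $-\theta$. That term can be negative only at the $nkm$ nodes marked by true routes. Therefore
\[
\mathcal G_\delta(\lambda)\ge\frac V{32}-\frac{8n}w\ge\frac{nm}{2048}.\qedhere
\]
\end{proof}

\subsection{The Broadcast Lower Bound}

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ with the following property. Let $\delta>0$, and let $N,T\ge1$ be integers with
\[
T^3\ln(2T)\max\{1,\delta^2\}\le cN.
\]
For the public data and random population above, every $\delta$-admissible algorithm with at most $T$ broadcasts has, with probability at least $3/4$, an output $\hat\lambda$ satisfying
\[
\min\{\varphi(\hat\lambda)-\varphi^\star,\ \mathcal G_\delta(\hat\lambda)\}\ge\frac{cN}{T^3}.
\]
\end{theorem}

The proof is in the Appendix. The exponent comes from three factors of order $T$. A copy has $k$ layers. A price vector in $\Lambda$ can test about $1/\tau$ cells in each layer. Each layer must be wide enough to withstand $T$ such tests.

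\begin{remark}
The single unrestricted broadcast $\lambda=\frac14\mathbf 1$ returns $R_i=\alpha_i/4$ and identifies the population. The difficulty is thus entirely due to staying near $\Lambda$.
\end{remark}

\begin{remark}
An algorithm may output a uniformly chosen iterate. Theorem~\ref{t:lower} therefore also bounds from below the average expected FW gap studied in \cite[Theorem 1]{JDB}. It does so for every choice of stepsize, batch size and estimator, provided that $T$ counts broadcasts.
\end{remark}

\section{Solution: Posterior Frank--Wolfe Learning}
\label{sec:upper}

We first suppose that the population is drawn from a known prior with finite support. The proof of Theorem~\ref{t:upper} removes the prior. The algorithm moves toward the posterior mean of the optimal incentive. It does so only when, at almost every node, it has already measured the response far enough in that direction.

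Fix $\epsilon,\delta>0$ and put
\begin{gather*}
B=\max\{1,\epsilon,\delta^2\},\qquad
\ell=\ln\frac{2N}{\min\{1,\epsilon,\delta\}},\\
M=\max\{512,\lceil(N/B)^{1/3}\rceil\},\qquad\gamma=1/M,\\
J=\lfloor\epsilon/150\rfloor,\qquad
K=\Big\lceil\ln\frac{150N}{\min\{1,\epsilon\}}\Big\rceil.
\end{gather*}
Let $\eta$ be the largest integer power of two not exceeding $\min\{1,\epsilon,\delta\}/(1000NM)$. Let $H=\sum_{j=1}^{\eta^{-5}}1/j$. The quantities $K$, $H$, $\ln M$ and $\ln(1/\eta)$ are all $O(\ell)$.

\subsection{Visits, Sweeps and Covered Nodes}

To \emph{visit} $y\in[0,1]^N$, choose $p\in(\eta\mathbb Z)^N$ with $0\le p_i\le y_i\le p_i+\eta\le1$. Broadcast $p$ and $p+\eta\mathbf 1$, and round the responses down to multiples of $\eta^2$. Only rounded responses are retained.

To \emph{sweep} from $x$ toward $a$, visit $x$ and the points
\[
x+2^{-j}(a-x),\qquad j=0,\dots,2\log_2(1/\eta),
\]
each clipped coordinatewise to $[0,1]$. A sweep costs $O(\ell)$ broadcasts.

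\begin{definition}
Node $i$ is \emph{covered} for a pair $(x,z)$ if the $i$th coordinate of some previously visited point is within $\eta$ of the closed interval with endpoints $x_i+\gamma(z_i-x_i)$ and $z_i$.
\end{definition}

\subsection{The Learning Algorithm}

Fix a minimizer for each population in the support of the prior, and let $X$ be the minimizer of the one drawn. Algorithm~\ref{alg} maintains a probability measure $\nu_t$ on $\Lambda$ whose mean is the iterate $x_t$. It runs for $K$ blocks of $M$ steps.

\begin{algorithm}[t]
\caption{Posterior Frank--Wolfe Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\nu_0$ is the prior law of $X$, and $x_0=\EE X$.
\FOR{$t=0,\dots,KM-1$}
\STATE Set $r=M\lfloor t/M\rfloor$ and $r^-=\max\{r-M,0\}$.
\IF{$t=r$ and $B\ne\delta^2$}
\STATE \textbf{Random sweeps:} Repeat $\lceil8HM\ln M\rceil$ times, independently: draw $j\in[\eta^{-5}]$ with probability $1/(jH)$, and sweep from $x_r$ toward the average of $j$ independent samples of $\nu_r$.
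\ELSIF{$t=r$}
\STATE \textbf{Group sweeps:} Partition the nodes into as few groups of size at most $(\delta/(66\gamma))^2$ as possible. For each group $U$, sweep from $x_r$ toward both points $x_r\pm33\gamma\mathbf 1_U$.
\ENDIF
\STATE \textbf{Motion sweeps:} For $u\in\{r^-,r\}$, sweep from $x_t$ toward both points $x_t\pm(x_t-x_u)/16$.
\STATE \textbf{Attempt:} Let $\xi$ be the current posterior law of $X$, and $z$ its mean. If more than $J$ nodes are uncovered for $(x_t,z)$, \emph{reject}: sweep from $x_t$ toward $z$ and repeat this line. Otherwise \emph{accept}.
\STATE \textbf{Update:} $\nu_{t+1}=(1-\gamma)\nu_t+\gamma\xi$ and $x_{t+1}=(1-\gamma)x_t+\gamma z$.
\ENDFOR
\STATE \textbf{Output:} $x_{KM}$.
\end{algorithmic}
\end{algorithm}

The random sweeps are the source of the cube root. An average of $M$ candidate optima moves a fraction $1/M$ of the way toward each of them, which is the fraction needed for coverage. One broadcast can thus prepare for many possible directions. The analysis has to show that the candidates do not cancel each other too often.

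\subsection{Convergence and Optimality}

\begin{theorem}\label{t:upper}
For all public data and all $\epsilon,\delta>0$, there is a randomized $\delta$-admissible algorithm that makes
\[
O\Big(\big(1+(N/B)^{1/3}\big)\ell^4\Big)
\]
broadcasts and has the following guarantee. For every population such that Assumptions~\ref{a:norm} and~\ref{a:scarce} hold, its output satisfies $\varphi(\hat\lambda)-\varphi^\star\le\epsilon$ with probability at least $3/4$. The implied constant is absolute.
\end{theorem}

The Appendix contains the proof and its supporting lemmas. Let $T^\star(N,\epsilon,\delta)$ be the smallest number of broadcasts with which this guarantee can be met for all public data.

\begin{corollary}
There are absolute constants $c_1,c_2>0$ such that
\[
\Big\lfloor c_1\Big(\frac N{B\ln(2N)}\Big)^{1/3}\Big\rfloor
\le T^\star\le
c_2\Big(1+\Big(\frac NB\Big)^{1/3}\Big)\ell^4.
\]
\end{corollary}

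\begin{proof}
The upper bound is Theorem~\ref{t:upper}. Let $T$ be the left-hand side, and suppose $T\ge1$. For small enough $c_1$, the hypothesis of Theorem~\ref{t:lower} holds and $cN/T^3>\epsilon$. So $T$ broadcasts do not suffice.
\end{proof}

\begin{remark}
Up to logarithms, all probing radii from an inverse polynomial in $N$ up to $1$ are equally useful in the worst case. For $\epsilon\le1$, larger radii save a factor $\delta^{2/3}$. At $\delta=\sqrt N$ the whole price box can be probed, and the count is polylogarithmic.
\end{remark}

\section{Conclusion}

Keeping broadcasts near the admissible set can cost a power of the network size, even with a meter at every node and a convex cost. In the scarcity regime the exponent is exactly $1/3$.

Several questions remain. Our hard set is a specially built polytope with large constants, so the lower bound says nothing about box constraints or small networks. The matching algorithm uses exact posteriors and a minimax argument, and we do not know an efficient implementation. We also do not claim a matching upper bound for the smoothed FW gap, for noisy responses, or outside the scarcity regime.

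\appendix

\subsection{Proof of Theorem~\ref{t:lower}}

We have $2kwm=O(T^3\ln(2T))$. For small enough $c$, the hypothesis therefore gives $n\ge\max\{1,\delta^2\}$ and
\begin{equation}\label{e:nm}
nm\ge\frac N{4kw}=\frac N{2^{34}T^3}.
\end{equation}
Condition on the algorithm's random seed. Treat its output as a further broadcast, so that there are at most $T+1$ rounds.

\textbf{What a broadcast reveals.}
Write a broadcast as $\lambda+\Delta$, where $\lambda$ is its projection onto $\Lambda$ and $\|\Delta\|\le\delta$. It \emph{touches} a cell if the flow of $\lambda$ through the cell exceeds $\tau/2$, or if $|\Delta_i|>\tau/8$ at some node of the cell. The number of touched cells is at most
\begin{equation}\label{e:touch}
\frac{2nk}\tau+\frac{64\delta^2}{\tau^2}\le2^{15}nk^2=\frac{nw}4.
\end{equation}
In an untouched cell, every price is at least $1-\tau/4=2C$. Every node there responds with $C$, whatever its type.

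We now give the algorithm more information. To \emph{open} cell $(j,s)$ is to reveal $\pi_j(s)$. In each round we open all touched cells. We then open the whole of any layer in which more than $w/2$ cells are open. The actual responses are determined by the revealed values. Conditionally on these values, the permutations are independent, and each is uniform among the extensions of its revealed part.

\textbf{Counting open true cells.}
Condition on the history before a round. This fixes the cells that the round touches. Consider a copy with a closed true cell, and let $j$ be the first layer containing one. The history determines $j$ and $\sigma_j$.

Layer $j$ has at most $w/2$ open cells. Hence $\sigma_{j+1}$ is uniform on at least $w/2$ values, independently of the later permutations. These permutations are bijections, so
\[
\PP(\sigma_{j'}=s\mid\text{history})\le2/w\qquad(j'>j,\ s\in[w]).
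\]
Layer $j$ itself contributes at most one true cell. By \eqref{e:touch}, the expected number of closed true cells touched in the round, over all copies, is at most $n+n/2$.

A layer is opened in full only after more than $w/2$ of its cells have been touched. By \eqref{e:touch}, this happens to at most $(T+1)n/2$ layers. Each contains one true cell. The expected number of true cells that are open at the end is therefore at most
\[
2n(T+1)\le4nT=nk/8.
\]

\textbf{Bounding the error.}
By Markov's inequality, with probability at least $3/4$ fewer than $nk/2$ true cells are open. At least $n/2$ copies then have a closed true cell. The output did not touch that cell, so its flow there is at most $\tau/2$. Lemma~\ref{l:leak} and \eqref{e:nm} complete the proof.\hfill$\square$

\subsection{Properties of Visits and Sweeps}

From here on, the prior has finite support, and every population in it satisfies both assumptions. The history consists of the rounded responses and the algorithm's random draws.

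\begin{lemma}\label{l:valid}
Algorithm~\ref{alg} is $\delta$-admissible and terminates. Apart from rejections, it makes $O(M\ell^3)$ sweeps.
\end{lemma}

\begin{proof}
Iterates, posterior means and sample averages lie in $\Lambda$. For a motion sweep, write $x_t=\beta x_u+(1-\beta)y$, where $y\in\Lambda$ and
\[
\beta=(1-\gamma)^{t-u}\ge(1-1/M)^{2M}\ge1/16.
\]
Both points $x_t\pm(x_t-x_u)/16$ are then convex combinations of $x_u$ and $y$. A group sweep stays within $33\gamma\sqrt{|U|}\le\delta/2$ of $x_r$, also after clipping. Each broadcast is within $\sqrt N\eta\le\delta/2$ of the point visited. This proves admissibility.

The posterior on populations is the prior restricted to those consistent with the responses. It can change only finitely often. If a rejection does not change it, the next attempt has the same $z$. That point has now been visited, so the attempt is accepted.

When $B=\delta^2$, we have $\delta\ge1$, and the number of groups is $O(1+N\gamma^2/\delta^2)=O(M)$. In both cases a block has $O(M\ell^2)$ sweeps apart from rejections, and there are $K=O(\ell)$ blocks.
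\end{proof}

\begin{lemma}\label{l:majorant}
A visit to $y$ determines, for each $i$, a nondecreasing affine function $A$ with the following property. For every population consistent with the rounded responses, $A\ge R_i$ on $[0,1]$, and
\[
A(q)\le R_i(q)+6\eta\quad\text{if }q\in[0,1],\ |q-y_i|\le\eta.
\]
\end{lemma}

\begin{proof}
Let $S$ be the secant of $R_i$ through $p_i$ and $p_i+\eta$. By concavity and the Lipschitz bound, $R_i\le S+\eta$ on $[0,1]$ and $S(y_i)\le R_i(y_i)$.

The line $\tilde S$ through the rounded values differs from $S$ by at most $\eta^2+\eta\le2\eta$ on $[0,1]$. Its slope lies in $[0,1]$, because $\eta$ is a multiple of $\eta^2$. Take $A=\tilde S+3\eta$. Then $A\ge R_i$ and $A(y_i)\le R_i(y_i)+5\eta$. Finally, $A-R_i$ is $1$-Lipschitz.
\end{proof}

\subsection{Progress of Accepted Steps}

\begin{lemma}\label{l:progress}
$\EE[\varphi(x_{KM})-\varphi^\star]\le\epsilon/16$.
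\end{lemma}

\begin{proof}
Let $\mathcal F$ be the history at an accepted attempt. Write $x=x_t$ and $x^+=x_{t+1}$, so that $z=\EE[X\mid\mathcal F]$. Fix $\mu\in[1,3]$ and a node $i$, and write $f=f_{i,\mu}$. In conditional expectations, both $f$ and $X$ are random.

Suppose that $i$ is covered. Then some $q=x_i+\theta(z_i-x_i)$ with $\theta\in[\gamma,1]$ is within $\eta$ of a visited coordinate. Take $A$ from Lemma~\ref{l:majorant} and put $G(s)=(s-\mu)A(s)$. This function is convex and is determined by $\mathcal F$. For every consistent population, $G\le f$ on $[0,1]$ and $f(q)\le G(q)+18\eta$. Hence
\[
f(q)\le(1-\theta)f(x_i)+\theta G(z_i)+18\eta.
\]
By Jensen's inequality, $G(z_i)\le\EE[f(X_i)\mid\mathcal F]$. Since $x_i^+=(1-\gamma/\theta)x_i+(\gamma/\theta)q$ and $f$ is convex,
\begin{equation}\label{e:node}
f(x_i^+)\le(1-\gamma)f(x_i)+\gamma\EE[f(X_i)\mid\mathcal F]+18\eta.
\end{equation}
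If $i$ is uncovered, \eqref{e:node} holds with $3\gamma$ in place of $18\eta$, because $f$ is convex and takes values in $[-3,0]$.

Sum over the nodes and use $\mathcal L\le\varphi$ on the right:
\begin{align*}
\mathcal L(x^+,\mu)\le{}&(1-\gamma)\varphi(x)+\gamma\EE[\varphi^\star\mid\mathcal F]\\
&+3\gamma J+18N\eta.
\end{align*}
This holds for every consistent population and every $\mu\in[1,3]$. By \eqref{e:max}, we may replace the left-hand side by $\varphi(x^+)$. Taking expectations and iterating gives
\begin{align*}
\EE[\varphi(x_{KM})-\varphi^\star]&\le3Ne^{-K}+3J+18NM\eta\\
&\le\frac\epsilon{50}+\frac\epsilon{50}+\frac{18\epsilon}{1000}\le\frac\epsilon{16}.\qedhere
\end{align*}
\end{proof}

\subsection{Deviations of Random Averages}

We use the Sparre Andersen identity \cite[Section XII.7]{Feller}. For a real random walk $(S_j)$ with independent, identically distributed steps, and for $0\le s<1$, it states that
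\begin{align*}
&1+\sum_{j\ge1}s^j\,\PP(S_1>0,\dots,S_j>0)\\
&\qquad=\exp\Big(\sum_{j\ge1}\frac{s^j}j\PP(S_j>0)\Big).
\end{align*}

\begin{lemma}\label{l:average}
Let $Y$ have mean zero and take values in an interval of length one. Let $\bar Y_j$ be the average of $j$ independent copies. If $d\ge\eta^2$ and $\EE(Y-d)_+\ge\gamma d$, then
\[
\sum_{j=1}^{\eta^{-5}}\frac1j\PP(\bar Y_j>d)\ge\frac\gamma4.
\]
\end{lemma}

\begin{proof}
Put $S_j=j(\bar Y_j-d)$ and $\zeta=\min\{j\ge1:S_j\le0\}$. Chebyshev's inequality gives $\PP(S_j>0)\le1/(4jd^2)$. Letting $s\uparrow1$ in the identity, we get
\[
\ln\EE\zeta=\sum_{j\ge1}\frac1j\PP(\bar Y_j>d)<\infty.
\]
By Wald's identity, and by keeping only the event $\zeta=1$,
\[
d\,\EE\zeta=\EE[-S_\zeta]\ge\EE(d-Y)_+=d+\EE(Y-d)_+.
\]
The full series is thus at least $\ln(1+\gamma)\ge\gamma/2$. Its terms with $j>\eta^{-5}$ sum to at most $\eta^5/(4d^2)\le\eta/4\le\gamma/4$.
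\end{proof}

\subsection{The Number of Rejections}

\begin{lemma}\label{l:reject}
The expected number of rejections is $O(M\ell^2)$.
\end{lemma}

\begin{proof}
Fix a node $i$, a block starting at step $r$, and a scale $h\in\{\eta,2\eta,4\eta,\dots,1/2\}$. We work in coordinate $i$ and omit the subscript. A rejected attempt at a step $t$ of this block is a \emph{miss} if node $i$ is uncovered and
\[
h<z-x_t\le2h.
\]
We show that there is at most one miss, and that it occurs with probability at most $529\gamma^2$.

Call $a-x$ the \emph{reach} of a sweep from $x$ toward $a$. All reaches are at most one. A sweep of reach at least $d\ge\eta^2$ therefore contains, before clipping, a point of $[x+d,x+2d]$.

\textbf{The iterate has barely moved.}
At a miss, no visited coordinate lies in
\[
I=[x_t+2\gamma h,\ x_t+h]\subseteq[0,1].
\]
So every motion sweep of step $t$ has reach below $2\gamma h$. This gives
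\begin{equation}\label{e:still}
|x_t-x_u|<32\gamma h\qquad(u\in\{r^-,r\}).
\end{equation}
Put $d=66\gamma h$. At a miss we also have:
\begin{quote}
$(*)$ No earlier sweep started within $64\gamma h$ of $x_t$ and had reach at least $d$.
\end{quote}
Indeed, such a sweep would have visited a point of $[x_t+2\gamma h,x_t+196\gamma h]\subseteq I$.

By \eqref{e:still}, the iterates at two misses would be within $64\gamma h$ of each other. The first miss is followed by a sweep of reach greater than $h\ge d$. So $(*)$ excludes a second miss. If $B=\delta^2$, a group sweep from $x_r$ has reach $33\gamma\ge d$, and there is no miss at all. Assume from now on that $B\ne\delta^2$, and put
\[
e=\int(y-x_r-d)_+\,\nu_r(dy).
\]
This number is known before the random sweeps of the block.

\textbf{Misses with $e\ge\gamma d$.}
The mean of $\nu_r$ is $x_r$. By Lemma~\ref{l:average}, each random sweep has reach greater than $d$ with conditional probability at least $\gamma/(4H)$. By \eqref{e:still} and $(*)$, a miss requires all these sweeps to fail. Hence
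\[
\PP(\text{miss},\ e\ge\gamma d)\le\exp(-2\ln M)=\gamma^2.
\]

\textbf{Misses with $e<\gamma d$.}
Let $b=x_{r^-}+h/2$. From the moment $x_{r^-}$ is defined, the process
\[
Z=\EE[(X-b)_+\mid\text{current history}]
\]
is a nonnegative martingale. Suppose that a miss occurs and $e<\gamma d$. By \eqref{e:still}, $x_r+d\le x_{r^-}+130\gamma h\le b$. Therefore
\[
\int(y-b)_+\,\nu_r(dy)\le e<66\gamma^2h.
\]
If $r=0$, the left-hand side is the initial value of $Z$. If $r>0$, the posteriors accepted in steps $r^-,\dots,r-1$ have total weight $1-(1-\gamma)^M\ge1/2$ in $\nu_r$. In either case, $Z\le132\gamma^2h$ at some time before the miss.

At the miss itself, \eqref{e:still} gives
\[
Z\ge z-b\ge h/2-32\gamma h\ge h/4.
\]
Apply the maximal inequality for nonnegative martingales, starting from the first time that $Z\le132\gamma^2h$. It yields
\[
\PP(\text{miss},\ e<\gamma d)\le528\gamma^2.
\]

\textbf{Summing over nodes and scales.}
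The same argument applies with the direction of the coordinate reversed. Every attempt is preceded by a visit to $x_t$, so an uncovered node has $|z_i-x_{t,i}|>\eta$. Each rejection is therefore a miss for at least $J+1$ choices of node, scale and direction.

If $B=\delta^2$, there are no rejections. Otherwise $J+1\ge B/150$, and their expected number is at most
\[
\frac{2NK\log_2(1/\eta)\cdot529\gamma^2}{J+1}=O(M\ell^2),
\]
because $N/B\le M^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Fix the public data, and consider the populations that satisfy both assumptions. We may suppose that there is at least one. Call two of them equivalent if their rounded responses agree at every node and at every price in $\{0,\eta,\dots,1\}$. There are finitely many classes. Let $\mathcal P$ contain one population from each.

\textbf{A guarantee for each prior.}
Take any prior on $\mathcal P$. By Lemmas~\ref{l:valid} and~\ref{l:reject}, the expected number of broadcasts of Algorithm~\ref{alg} is at most an integer $T_0=O(M\ell^4)$ that does not depend on the prior. Stop the algorithm if it would exceed $8T_0$ broadcasts, or if it receives responses inconsistent with the prior. In either case, output a fixed point of $\Lambda$.

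By Markov's inequality, the budget is exceeded with probability at most $1/8$. By Lemma~\ref{l:progress}, the unstopped algorithm has error above $\epsilon/2$ with probability at most $1/8$. So the stopped algorithm has error at most $\epsilon/2$ with probability at least $3/4$.

\textbf{Removing the prior.}
Consider the deterministic $\delta$-admissible algorithms that make at most $8T_0$ broadcasts, all in $\{0,\eta,\dots,1\}^N$, and use only rounded responses. Each defines a vector in $\{0,1\}^{\mathcal P}$ that records the populations on which its error is at most $\epsilon/2$. There are finitely many such vectors.

For every prior, fixing the random draws of the stopped algorithm gives a vector whose average under that prior is at least $3/4$. By von Neumann's minimax theorem, some mixture of these algorithms succeeds with probability at least $3/4$ on every member of $\mathcal P$.

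\textbf{Arbitrary populations.}
This mixture behaves identically on equivalent populations. Their responses differ by at most $\eta+\eta^2\le2\eta$ on $[0,1]$. Hence their payments differ by at most $2N\eta$, and so do their mismatches $E$ and $E'$. On $\Lambda$, Assumption~\ref{a:scarce} gives $\rho|E+E'|\le3$, so their costs differ by at most $8N\eta$. An error of $\epsilon/2$ for the representative thus becomes at most $\epsilon/2+16N\eta\le\epsilon$ for the actual population.\hfill$\square$

\end{document}
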